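# Fitting from Saturated Features: the Critical Initialization Scale of Deep Mean-field Res-Nets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fang, Lee, Yang and Zhang showed that their mean-field limit of a deep residual network (Res-Net) reaches a global minimum, provided that it converges. This paper determines when such networks can be guaranteed to train in polynomial time. Consider $N$ well-separated samples, a sigmoidal activation, any fixed depth, and Gaussian first-layer weights of standard deviation $\sigma$. If $\sigma\ge C\sqrt{\log N}$, plain Gradient Descent on all layers fits arbitrary labels with width and time polynomial in $N$. Nothing is assumed about the trajectory, and the features can move far from their initial values. The order $\sqrt{\log N}$ is optimal. For smaller $\sigma$, we give a linearly separable data set and a standard convex loss for which one sample stays misclassified until time $\exp(c\min\{\log^2N/\sigma^2,N^c\})$. This holds at every depth and every width, including infinite width.

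## 1 Introduction

Convergence theory for wide neural networks has developed along two lines.

(i) In lazy training [JGH18, DLL+19, COB19], the features stay near their initial values. Polynomial width and polynomial time then suffice to fit well-separated data.

(ii) In the mean-field regime [MMN18, CB18], the features move. For noiseless training of deep networks, the known optimality theorems are conditional: *if* the dynamics converges, its limit is a global minimum.

The first theorem of the second kind for arbitrary depth is due to Fang, Lee, Yang and Zhang [FLYZ21, Theorem 11]. They study a Res-Net with bounded residual branches, and call its infinite-width dynamics the *neural feature flow*. Their result assumes that the top-layer features and weights converge, and it treats the sample size $N$ as a constant. Its transfer to finite networks costs a factor exponential in the training time, which they list as an open problem.

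We ask whether these networks fit the data with polynomial resources, as lazy networks do. The answer depends on the scale $\sigma$ of the first-layer initialization, and the critical order is $\sqrt{\log N}$.

The following count explains this order. A unit whose pre-activations exceed $M$ in modulus on every sample hardly moves for a time $e^{cM}$. Units of this kind that single out a given sample have Gaussian mass $N^{-O(1)}e^{-O(M^2/\sigma^2)}$. They fit the data in a time inversely proportional to that mass. So they finish before they move if
$$M\gtrsim \log N+M^2/\sigma^2,$$
and such an $M$ exists exactly when $\sigma^2\gtrsim\log N$. This argument appears wasteful, because it ignores almost every unit. Our lower bound shows that training can indeed make all the other units useless.

### 1.1 Contributions

1. For $\sigma\ge C\sqrt{\log N}$, we prove global convergence with polynomial width and time at every fixed depth (Theorem 1). The result covers logistic and tanh activations, both Res-Net initializations of [FLYZ21], and standard Gaussian middle layers. It needs no noise, regularizer or convergence hypothesis.
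2. For $\sigma=o(\sqrt{\log N})$, we prove a super-polynomial lower bound on the training time at every depth and width (Theorem 2). This includes the usual choice $\sigma=1$, where the same instance is fitted in polynomial time if the features are frozen.
3. We show that the regime of Theorem 1 is not lazy. Almost all pre-activations can move by much more than $\sigma$ (Proposition 4).

### 1.2 Notations

We write $[N]=\{1,\dots,N\}$. The symbol $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is an $L^2$ norm over hidden units, and $\|\cdot\|_{\rm op}$ is the operator norm. A dot denotes a time derivative. The constant $C$ may change from line to line. It depends only on the depth, the activations, and the constants $C_0,\delta$ of Section 4.1. In particular, it does not depend on $N$, $\sigma$, the width or the input dimension.

## 2 Discussions on Mean-field Global Convergence

### 2.1 Challenges in Bounding the Training Time

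The argument of [FLYZ21] combines two facts. Bounded residuals keep the top-layer features within a constant distance of the first-layer features. Also, by Brouwer's theorem, the first-layer weights keep full support.

We use the first fact. The second gives no lower bound on the mass of useful units, so it yields no rate. We instead follow a fixed family of saturated units whose mass is known. This can be done directly at finite width, so we never need to compare a finite network with its limit. That comparison is studied for shallow networks in [GB26], and it can require exponential width [WY26].

### 2.2 Comparisons with Earlier Results

Conditional optimality theorems for deep networks also appear in [NP20] and, for the maximal update parametrization of [YH21], in [CYZG25]. See [PPP26] for a recent treatment of shallow models.

The closest unconditional result is [CVB22]. It proves linear convergence when a single layer is trained and the fixed output weights are large compared with the condition number of a Gram matrix. Its proof counts units that remain *unsaturated*, whereas ours counts units that remain saturated. Polynomial bounds for a two-layer network and a specific target are given in [MHD+23]. For deep networks, [Wan26] proves convergence to a neighborhood of a stationary point, with rates that depend on the iterates. The work [TGH+26] treats Langevin dynamics up to a loss floor. Our bound on the length of the trajectory uses the usual Polyak–Łojasiewicz argument, as in [OS19].

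On the negative side, [BF24] shows that two-layer ReLU networks with small initialization can reach spurious stationary points at any width. That a dominant part of the data can slow the learning of the rest is known from work on gradient starvation [PKB+21] and class imbalance [BBBL25]. We know of no earlier super-polynomial lower bound for fitting well-separated data with smooth mean-field networks of arbitrary width, and no earlier identification of the critical scale.

## 3 Res-Net Formulation and Neural Feature Flow

### 3.1 Discrete and Continuous Res-Nets

Let $(\Omega,p)$ be a probability space whose points are the skip-connected paths of the network. At width $m$, it is $[m]$ with the uniform measure. A Res-Net with $L\ge1$ hidden layers has parameters
$$\theta=(w,v_2,\dots,v_L,a)\in L^2(p;\mathbb R^d)\times L^2(p\otimes p)^{L-1}\times L^2(p).$$
Let $V_\ell$ be the operator $(V_\ell u)(\omega)=\int v_\ell(\omega,\omega')u(\omega')\,dp(\omega')$. On the sample $(x^n,y^n)$, the network computes
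$$\beta_1^n=\langle w,x^n\rangle,\qquad \alpha_\ell^n=V_\ell\, h_1(\beta_{\ell-1}^n),\qquad \beta_\ell^n=\beta_{\ell-1}^n+h_2(\alpha_\ell^n),\qquad f_n=\int a\,h_1(\beta_L^n)\,dp .$$
The training loss is $\mathcal L=\frac1N\sum_n\phi(f_n,y^n)$. We write $r_n=\phi'(f_n,y^n)$, with the derivative taken in the first argument.

This is the model of [FLYZ21, Section 6]. Their inputs and first-layer weights are $\sqrt d\,x^n$ and $\sqrt d\,w$, and their $v_{L+1}$ is our $a$.

### 3.2 Scaled Gradient Descent and Its Flow

Define the backward variables by
$$b_L^n=a\,h_1'(\beta_L^n),\qquad \tilde b_\ell^n=b_\ell^n\,h_2'(\alpha_\ell^n),\qquad b_{\ell-1}^n=b_\ell^n+h_1'(\beta_{\ell-1}^n)\,V_\ell^*\tilde b_\ell^n. \tag{3.1}$$
The $L^2$ gradient of the loss is
$$\nabla_a\mathcal L=\frac1N\sum_n r_nh_1(\beta_L^n),\qquad \nabla_w\mathcal L=\frac1N\sum_n r_nb_1^nx^n,$$
$$\nabla_{v_\ell}\mathcal L(\omega,\omega')=\frac1N\sum_n r_n\tilde b_\ell^n(\omega)\,h_1(\beta_{\ell-1}^n(\omega')). \tag{3.2}$$

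The scaled Gradient Descent of [FLYZ21, Algorithm 3] is $\theta^{k+1}=\theta^k-\eta\nabla\mathcal L(\theta^k)$. Step $k$ corresponds to time $t=k\eta$. By *the flow* we mean $\dot\theta=-\nabla\mathcal L(\theta)$, at finite or infinite width.

### 3.3 Initialization

At finite width, the vectors $w(\omega)$ are independent with law $\mathcal N(0,\sigma^2I)$, and $a\equiv1$. The middle layers follow one of three schemes.

- **Zero:** $v_\ell=0$ [FLYZ21, Algorithm 4].
- **Standard:** the entries of $v_\ell$ are independent with law $\mathcal N(0,m\sigma^2)$. This is the maximal update scaling.
- **Regression:** standard weights are replaced by the least-norm weights that produce the same features [FLYZ21, Algorithm 5].

By $m=\infty$ we mean the zero scheme with $\Omega=\mathbb R^d$, $p=\mathcal N(0,\sigma^2I)$ and $w(\omega)=\omega$. The flow is then the neural feature flow.

## 4 Analysis of the Training Time

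### 4.1 Assumptions

**Assumption 1 (Activation Functions).** The functions $h_1,h_2$ are $C^2$, with bounded first and second derivatives. We have $|h_1'(x)|\le C_0e^{-|x|}$, and the limits $h_\pm=h_1(\pm\infty)$ are distinct. Under the standard and regression schemes, $h_2$ is bounded.

For example, $h_1$ can be the logistic function, tanh or erf. Under the zero scheme, $h_2$ can be the identity, which gives an ordinary residual block.

**Assumption 2 (Loss Function).** Each $\phi(\cdot,y)$ is convex with infimum $0$. Its derivative is bounded by $1$ and is $C_0$-Lipschitz.

Examples are the logistic loss and the Huber loss, for which $\phi'(f,y)$ is $f-y$ clipped to $[-1,1]$. A third is the loss $\phi(f,y)=\psi(yf)$ of distance-weighted discrimination (DWD) [MTA07], where
$$\psi(z)=1-z\quad(z\le1/2),\qquad \psi(z)=\frac1{4z}\quad(z\ge1/2).$$

**Assumption 3 (Data).** The inputs are $x^n=(1,z^n)/\sqrt2$, where $|z^n|=1$ and $\langle z^n,z^k\rangle\le1-\delta$ for $n\ne k$. Here $\delta\in(0,1]$ is a constant.

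The first coordinate supplies a bias. The number of samples may be exponential in $d$, and the labels are unrestricted.

**Lemma 1 (Existence of the Flow).** *Under Assumptions 1–3 and the zero scheme, the flow exists for all time at every width $m\le\infty$. It is unique among solutions whose displacement is bounded on finite time intervals. It satisfies $\dot{\mathcal L}=-\|\nabla\mathcal L\|^2$, and*
$$|a|,\ |v_\ell|,\ |b_\ell^n|\le C(1+t)^{2^L}\quad\text{everywhere.}$$

### 4.2 Finding a Global Minimal Solution in Polynomial Time

**Theorem 1.** *Under Assumptions 1–3, there is a constant $C_*$, depending only on $L,\delta,C_0,h_1,h_2$, with the following property. Let $\varepsilon\in(0,1/2]$, and suppose that*
$$\bar N\ge\max\Big\{C_*,\ N,\ 1/\varepsilon,\ 2\max_n\phi(0,y^n)\Big\},$$
$$C_*\sqrt{\log\bar N}\le\sigma\le\bar N,\qquad \bar N^{C_*}\le m\le\infty .$$
*Run the flow or, if $m<\infty$, scaled Gradient Descent with $\eta\le\bar N^{-C_*}m^{-1/2}$. With probability at least $1-1/\bar N$, both statements below hold.*

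*(a) There is a time $t\le\bar N^{C_*}$ at which $\max_n|r_n|\le\varepsilon$.*

*(b) If $(\phi')^2\ge\min\{\phi,1\}$, as for the Huber loss, then the parameters converge and*
$$\mathcal L(t)\le\mathcal L(0)\exp(-t/\bar N^{C_*})\qquad\text{for all }t.$$

The condition $r=0$ characterizes global minimality over all possible predictions. Quantitatively, (a) gives $\mathcal L\le2\varepsilon$ for the logistic loss, $\mathcal L\le\varepsilon^2/2$ for the Huber loss, and $\mathcal L\le\sqrt\varepsilon/2$ for the DWD loss. With the smallest admissible width and the largest admissible step, the number of iterations is also polynomial.

### 4.3 A Super-polynomial Plateau at Smaller Scales

Let $e_1,\dots,e_N$ be the standard basis of $\mathbb R^N$. The *hard instance* has inputs
$$z^n=\tfrac12e_N+\tfrac{\sqrt3}2e_n\quad(n<N),\qquad z^N=e_N .$$
It satisfies Assumption 3 with $\delta=1/2$. We consider two tasks on these inputs.

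- **Classification:** the DWD loss, with $y^n=1$ for $n<N$ and $y^N=-1$.
- **Regression:** the Huber loss, with $y^n=N^2$ for $n<N$ and $y^N=-1$.

In both tasks, $f_N>0$ implies $\mathcal L\ge1/(2N)$. Both fall under Theorem 1 with $\bar N=4N^2$.

**Theorem 2.** *Let $L\ge1$ and $h_1(x)=1/(1+e^{-x})$. Let $h_2$ be bounded, nondecreasing and as in Assumption 1, for example $h_2=\tanh$. There is $c>0$, depending only on $L$ and $h_2$, such that the following holds for $N\ge1/c$, $0<\sigma\le c\sqrt{\log N}$ and every width $1\le m\le\infty$.*

*On either task, with probability at least $1-1/N$, the flow from the zero scheme satisfies*
$$f_N(t)>0\qquad\text{for all }\ t\le\exp\Big(c\min\Big\{\frac{\log^2N}{\sigma^2},\,N^c\Big\}\Big).$$
*If $m\le\exp(c\log^2N/\sigma^2)$, the same holds for all $t\le\exp(N^c)$.*

In the hard instance, the first $N-1$ samples push every typical unit into saturation. The last sample lies at the center of their cluster, so it saturates faster than they do. Its gradient therefore decays faster than theirs, and it cannot pull any typical unit back.

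**Corollary 3 (Critical Scale).** *Take the activations of Theorem 2, the DWD loss, $m=\infty$ and $\delta\le1/2$. Let $T_N(\sigma)$ be the time needed to reach $\mathcal L\le1/(4N)$, in the worst case over data sets of size $N$ that satisfy Assumption 3 and have labels $\pm1$. As $N\to\infty$:*

- *$T_N(\sigma_N)\le N^{O(1)}$ if $C\sqrt{\log N}\le\sigma_N\le N$;*
- *$T_N(\sigma_N)$ exceeds every power of $N$ if $\sigma_N=o(\sqrt{\log N})$.*

This follows from Theorem 1 with $\bar N=1/\varepsilon=4N^2$, and from Theorem 2.

The plateau is caused by the motion of the features. The classification task is linearly separable, since $u=(3/4,-e_N)/\sqrt2$ satisfies $\langle u,x^n\rangle=y^n/8$. Take $\sigma=1$ and $m=\infty$, and train only $a$. By Gaussian integration by parts, $a^*=CN\langle u,w\rangle$ has loss at most $1/(8N)$ for a suitable $C$. The problem in $a$ is convex, so
$$\mathcal L(t)\le\frac1{8N}+\frac{\|a^*-1\|^2}{2t}.$$
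With frozen features, time $O(N^3)$ therefore suffices.

### 4.4 Movement of the Features

Theorem 1 controls only a polynomially small fraction of the paths. The next result includes the scale $\sigma=C\sqrt{\log N}$, and shows that the other paths can move far.

**Proposition 4.** *Take the classification task, the activations of Theorem 2, $m=\infty$ and $0<\sigma\le(\log N)^{2/3}$. Let $t_0=\exp((\log N)^{3/4})$. As $N\to\infty$, a fraction $1-o(1)$ of the pairs $(\omega,n)$ satisfy*
$$\beta_\ell^n(\omega,t_0)\ge\tfrac12(\log N)^{3/4}\qquad\text{for every }\ell\in[L].$$

Thus almost all activations become close to $1$, and the network still goes on to fit the data in polynomial time when $\sigma\ge C\sqrt{\log N}$.

## 5 Conclusions and Future Directions

For sigmoidal mean-field Res-Nets and the losses of Assumption 2, $\sqrt{\log N}$ is the smallest order of initialization that guarantees polynomial-time training. Several questions remain open.

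(A) Theorem 2 concerns the flow, and uses either a polynomially tailed loss or polynomially large labels. We do not know the critical scale for the logistic loss alone, or for regression with bounded labels.

(B) For small $\sigma$, we do not decide whether the neural feature flow always reaches a global minimum eventually.

(C) Our exponents depend on $L$ and $\delta$ and are not optimized. It would also be interesting to know whether there is a sharp constant in front of $\sqrt{\log N}$.

(D) Both proofs use the skip connections. The fully connected case is open.

## A Proofs of Theorem 1 and Lemma 1

### A.1 Proof of Theorem 1

The constants $C$ in this section do not depend on $C_*$, which is chosen last. Set
$$M=\sigma\sqrt{\log\bar N},\qquad \mu=\bar N^{-81/\delta^2}.$$
Then $e^{-M}\le\bar N^{-C_*}$, while $\mu$ depends on neither $\sigma$ nor $C_*$. For $j\in[N]$, define
$$E_j=\{w:\ \langle w,x^j\rangle\ge M,\ \ \langle w,x^n\rangle\le-M\text{ for all }n\ne j\}.$$
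Also let $E_0=\{w:\langle w,x^n\rangle\le-M\text{ for all }n\}$.

**Lemma 2.** *Each of $E_0,\dots,E_N$ has probability at least $2\mu$ under $\mathcal N(0,\sigma^2I)$.*

Write $\xi(\omega)=(w(\omega),v_2(\omega,\cdot),\dots,v_L(\omega,\cdot))$ for the weights entering the path $\omega$. We use $|\cdot|$ also for the norm of $\mathbb R^d\times L^2(p)^{L-1}$. For $R\ge1$, let $\mathcal K_R$ be the convex set of parameters with $\|a\|\le R$ and $\|V_\ell\|_{\rm op}\le R$ for all $\ell$.

**Lemma 3.** *For $\theta\in\mathcal K_R$, we have $\|\nabla\mathcal L\|\le CR^L$, and there is a function $G$ with $\|G\|\le CR^L$ such that*
$$|\nabla_\xi\mathcal L(\omega)|\le\|r\|_\infty\,G(\omega)\max_{\ell,n}|h_1'(\beta_\ell^n(\omega))|.$$
*If $m<\infty$, then $\nabla\mathcal L$ is $C\sqrt mR^{2L}$-Lipschitz on $\mathcal K_R$.*

**Step 1: the initial event.** Let $S_j$ be the set of paths whose initial $w$ lies in $E_j$, and let $S=\bigcup_jS_j$. We condition on the event
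$$p(S_j)\ge\mu\quad(0\le j\le N),\qquad \|V_\ell(0)\|_{\rm op}\le3\sigma\quad(2\le\ell\le L).$$
It is certain when $m=\infty$.

For $m<\infty$, Lemma 2 and Chernoff's bound show that the first condition fails with probability at most $(N+1)e^{-m\mu/4}$. An $m\times m$ standard Gaussian matrix has norm at most $3\sqrt m$ with probability at least $1-2e^{-m/2}$ [Ver10, Corollary 5.35]. This gives the second condition for the standard scheme. The regression scheme multiplies $V_\ell$ on the right by the orthogonal projection onto the span of the features, which cannot increase its norm.

For large $C_*$, the event thus has probability at least $1-1/\bar N$. Also,
$$\mathcal L(0)\le\max_n\phi(0,y^n)+\sup|h_1|\le\bar N.$$

**Step 2: a lower bound on the gradient.** Call $\omega\in S$ *intact* at time $t$ if $|\xi(\omega,s)-\xi(\omega,0)|<1$ for all $s\le t$.

On an intact path, $|\beta_\ell^n(t)-\beta_1^n(0)|\le C$. This is immediate when $h_2$ is bounded. Under the zero scheme, it follows from $|\alpha_\ell^n(\omega)|\le\|v_\ell(\omega,\cdot)\|\sup|h_1|$. By Assumption 1, an intact path therefore satisfies
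$$|h_1'(\beta_\ell^n)|\le Ce^{-M},\qquad |h_1(\beta_L^n)-h_\pm|\le Ce^{-M}, \tag{A.1}$$
where the sign is that of $\beta_1^n(0)$.

Put $r_0=0$ and $\bar r=\frac1N\sum_{n=1}^Nr_n$. On the intact part of $S_j$, (3.2) gives
$$\Big|\nabla_a\mathcal L-\Big(h_-\bar r+\frac{h_+-h_-}{N}\,r_j\Big)\Big|\le Ce^{-M}\|r\|_\infty .$$
Choose $j$ with $|r_j|=\|r\|_\infty$, and let $\Delta=|h_+-h_-|$. The expressions in parentheses for the indices $j$ and $0$ differ by $\Delta\|r\|_\infty/N$. So one of them has modulus at least $\Delta\|r\|_\infty/(2N)$. For large $C_*$, it follows that $|\nabla_a\mathcal L|\ge\Delta\|r\|_\infty/(4N)$ on the intact part of $S_j$ or on that of $S_0$.

Hence, whenever the non-intact part of $S$ has mass at most $\mu/2$,
$$\|\nabla\mathcal L\|^2\ge\lambda\|r\|_\infty^2,\qquad \lambda:=\frac{\mu\Delta^2}{32N^2}. \tag{A.2}$$

**Step 3: enough paths stay intact.** We first treat Gradient Descent. For (a), let $k_*$ be the first step with $\|r\|_\infty\le\varepsilon$. For (b), let it be the first step with $r=0$. In either case, $k_*=\infty$ if there is no such step. Set
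$$D=2\bar N^2/\sqrt\lambda,\qquad R=3\bar N+D+1,$$
$$Z_k(\omega)=\sum_{i<k}\eta\,|\nabla_\xi\mathcal L(\theta^i)(\omega)|\;\mathbf 1\{\omega\in S\text{ is intact at step }i\}.$$
The numbers $1/\mu$, $1/\lambda$ and $R$ are at most $\bar N^C$. A path of $S$ that is not intact at step $k$ has $Z_k\ge1$. Such paths therefore have total mass at most $\|Z_k\|^2$.

We prove by induction that, for all finite $k\le k_*$,
$$\|\theta^k-\theta^0\|\le D,\qquad \|Z_k\|^2\le\mu/2. \tag{A.3}$$
Suppose this holds at every step $i<k$. For large $C_*$, Lemma 3 and the bound on $\eta$ show that each of these steps has length at most $1$. Each step thus stays in $\mathcal K_R$. Moreover, $\eta$ is at most the inverse Lipschitz constant of the gradient on that set. The descent inequality and (A.2) give
$$\mathcal L_i-\mathcal L_{i+1}\ \ge\ \frac\eta2\|\nabla\mathcal L(\theta^i)\|^2\ \ge\ \frac{\eta\sqrt\lambda}2\|r^i\|_\infty\|\nabla\mathcal L(\theta^i)\|\ \ge\ \frac{\eta\lambda}2\|r^i\|_\infty^2. \tag{A.4}$$

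Next,
$$\sum_{i<k}\frac{\mathcal L_i-\mathcal L_{i+1}}{\|r^i\|_\infty}\le\bar N^2.$$
In case (a), the sum is at most $\mathcal L_0/\varepsilon$. In case (b), we have $\|r^i\|_\infty^2\ge\min\{\mathcal L_i,1\}\ge\mathcal L_i/\bar N$, so the sum is at most $2\sqrt{\bar N\mathcal L_0}$. Combining this with (A.4), we obtain
$$\sum_{i<k}\eta\|\nabla\mathcal L(\theta^i)\|\le D,\qquad \sum_{i<k}\eta\|r^i\|_\infty\le\frac{2\bar N^2}\lambda. \tag{A.5}$$
The first bound proves the first half of (A.3). The second, together with Lemma 3 and (A.1), gives
$$\|Z_k\|\le CR^Le^{-M}\bar N^2/\lambda\le\bar N^{C-C_*}.$$
For large $C_*$, this yields $\|Z_k\|^2\le\mu/4$ and completes the induction.

**Step 4: conclusion.** In case (a), (A.5) gives $k_*\eta\le2\bar N^2/(\lambda\varepsilon)\le\bar N^{C_*}$.

In case (b), (A.4) gives $\mathcal L_{i+1}\le(1-\eta\lambda/(2\bar N))\mathcal L_i$. By (A.5), the trajectory has finite length, so it converges. If $k_*<\infty$, the iterates have stopped at zero loss.

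For the flow, replace sums by integrals and the descent inequality by $\dot{\mathcal L}=-\|\nabla\mathcal L\|^2$. Consider any initial interval before the stopping time on which $\|Z_t\|^2\le\mu/2$. There (A.2) holds, and hence so does (A.5). This keeps the parameters in $\mathcal K_R$, and then gives $\|Z_t\|^2\le\mu/4$. Since $\|Z_t\|$ is continuous, the interval extends to the stopping time. The same conclusions follow. ∎

### A.2 Proofs of Lemmas

*Proof of Lemma 1.* The displacement $\theta-\theta(0)$ solves an ODE in a Banach space of bounded measurable functions. By Assumptions 1 and 2, the vector field is locally Lipschitz and the loss is continuously differentiable on that space. This gives local existence, uniqueness and the energy identity.

Since $|r_n|\le1$, we have $|a|,|b_L^n|\le C(1+t)$. Suppose that $|b_\ell^n|\le C(1+t)^k$ for all $n$. Then (3.2) gives $|v_\ell|\le C(1+t)^{k+1}$, and (3.1) gives $|b_{\ell-1}^n|\le C(1+t)^{2k+1}$. Downward induction proves the stated bound, which excludes blow-up. ∎

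*Proof of Lemma 2.* Let $u_0=(-1,0)$, and let $u_j=(-1+\delta/2,\,z^j)/\sqrt2$ for $j\in[N]$. These vectors have norm at most $1$, and
$$\langle u_j,x^j\rangle=\delta/4\quad(j\ge1),\qquad \langle u_j,x^n\rangle\le-\delta/4\quad(n\ne j).$$
Put $s=\sqrt{2\log(4N)}$ and $K=\{g:\max_n|\langle g,x^n\rangle|\le s\}$. For a standard Gaussian vector $g$, a union bound gives $\mathbb P(g\in K)\ge1/2$.

With $\tau=4(s+M/\sigma)/\delta$, we have $\sigma(K+\tau u_j)\subset E_j$. Since $K$ is symmetric, the classical Gaussian shift formula gives
$$\mathbb P(g\in K+\tau u_j)=e^{-\tau^2|u_j|^2/2}\,\mathbb E\big[\mathbf 1_K(g)\cosh(\tau\langle g,u_j\rangle)\big]\ge\tfrac12e^{-\tau^2/2}.$$
Finally, $\tau^2/2\le16(s^2+\log\bar N)/\delta^2\le80\,\delta^{-2}\log\bar N$, because $4N\le\bar N^2$. The claim follows since $\bar N\ge4$. ∎

*Proof of Lemma 3.* Induction in (3.1) gives $\|b_\ell^n\|\le CR^{L-\ell+1}$. Unrolling the same recursion gives
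$$|b_\ell^n|\le\Big(|a|+\sum_{k=2}^L|V_k^*\tilde b_k^n|\Big)\max_k|h_1'(\beta_k^n)|.$$
The factor in parentheses has norm at most $CR^L$. Let $G$ be a suitable constant times its average over $n$. The first two claims then follow from (3.2).

For the last claim, fix a sample and differentiate along a line of unit speed in parameter space. Denote this derivative by $\partial$, and write $\beta=\beta_{\ell-1}$. We have $\|\partial\beta_1\|\le1$, $\partial^2\beta_1=0$ and $\|\partial V_\ell\|_{\rm op}\le1$. Moreover,
$$\partial\alpha_\ell=(\partial V_\ell)h_1(\beta)+V_\ell[h_1'(\beta)\partial\beta],$$
$$\partial^2\alpha_\ell=2(\partial V_\ell)[h_1'(\beta)\partial\beta]+V_\ell[h_1''(\beta)(\partial\beta)^2+h_1'(\beta)\partial^2\beta],$$
$$\partial^2\beta_\ell=\partial^2\beta+h_2''(\alpha_\ell)(\partial\alpha_\ell)^2+h_2'(\alpha_\ell)\partial^2\alpha_\ell .$$
At width $m$, every function satisfies $\|u^2\|\le\sqrt m\|u\|^2$. Induction therefore gives
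$$\|\partial\alpha_\ell\|,\ \|\partial\beta_\ell\|\le CR^{\ell-1},\qquad \|\partial^2\beta_\ell\|\le C\sqrt mR^{2\ell-2}.$$
So $f_n$ has gradient of norm at most $CR^L$ and Hessian of norm at most $C\sqrt mR^{2L-1}$. Assumption 2 completes the proof. ∎

## B Proofs of Theorem 2 and Proposition 4

Throughout this section, $N$ is sufficiently large in terms of $L$ and $h_2$. Write $h=h_1$ for the logistic function. We use
$$h'=h(1-h),\qquad \tfrac14e^{-|x|}\le h'(x)\le e^{-|x|}.$$
Since $h_2$ is bounded, $|\beta_\ell^n-\beta_1^n|\le C$. Hence $h'(\beta_\ell^n)$ and $h'(\beta_1^n)$ agree up to a constant factor.

For $n<N$, put $\rho_n=-r_n/N$, and let $\rho=\sum_{n<N}\rho_n$. On each path, define
$$U_n(t)=\int_0^t\rho_nb_1^n\,ds,\qquad U=\sum_{n<N}U_n,\qquad W(t)=\int_0^t\frac{r_N}N\,b_1^N\,ds .$$
By (3.2), $w(t)=w(0)+\sum_{n<N}U_nx^n-Wx^N$. For distinct $n,k<N$, we have $\langle x^n,x^k\rangle=5/8$ and $\langle x^n,x^N\rangle=3/4$. Therefore
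$$\beta_1^n=\beta_1^n(0)+\tfrac58U+\tfrac38U_n-\tfrac34W\quad(n<N),\qquad \beta_1^N=\beta_1^N(0)+\tfrac34U-W. \tag{B.1}$$

### B.1 Proof of Theorem 2

Set
$$\kappa=\frac1{50(L+9)},\qquad P=N^\kappa,\qquad \Omega_0=\Big\{\omega:\max_n|\beta_1^n(\omega,0)|\le\log P\Big\},$$
and let $\nu=p(\Omega\setminus\Omega_0)$. The theorem reduces to a deterministic statement.

**Lemma 4.** *Suppose that $0\le T\le e^{\sqrt P}$ and $\nu(1+T)^{2^{L+1}}\le N^{-3}$. Then, on either task, $f_N>0$ on $[0,T]$.*

Let $X=\log^2P/(2\sigma^2)$. The Gaussian tail bound gives $\mathbb E\nu\le2Ne^{-X}$. If $c$ is small enough, then $X\ge12\log N$. By Markov's inequality, with probability at least $1-1/N$,
$$\nu\le2N^2e^{-X}\le N^{-3}e^{-X/2}.$$
Lemma 4 then applies with $T=\min\{e^{\sqrt P},\,e^{X/2^{L+2}}-1\}$. This proves the first claim.

If $m\le e^{X/2}$, then $\mathbb P(\nu>0)\le2Nme^{-X}\le1/N$. When $\nu=0$, we may take $T=e^{\sqrt P}$. This proves the second claim. ∎

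### B.2 Proof of Lemma 4

By Lemma 1, the paths outside $\Omega_0$ contribute at most $CN^{-3}$ to each of the integrals $f_n$ and $V_\ell^*\tilde b_\ell^n$ during $[0,T]$. Also $p(\Omega_0)\ge1/2$. Define
$$A(t)=1+\int_0^t\Big(\rho-\frac{r_N}N\Big)ds .$$
This is the output weight of a hypothetical path whose activations all equal $1$.

Let $[0,\tau]\subset[0,T]$ be the maximal interval on which the following hold for all $\omega\in\Omega_0$ and $\omega'\in\Omega$:

- **(H1)** $A\ge1/2$ and $A/P^2\le a(\omega)\le3A$;
- **(H2)** $-P^{-L-2}\le v_\ell(\omega,\omega')\le P$ for every $\ell$;
- **(H3)** $W(\omega)\le1$;
- **(H4)** $\rho_n\ge0$ for every $n<N$.

They hold at time $0$. We show that on $[0,\tau]$ they hold strictly, with margins uniform over paths, and that $f_N>0$. By Lemma 1, all these quantities are continuous in time, uniformly over paths. It will follow that $\tau=T$.

All pointwise estimates below are on $\Omega_0\times[0,\tau]$.

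**Step 1: the backward variables are positive.** We claim that, for all $\ell$ and $n$,
$$\frac{A}{CP^2}\,h'(\beta_1^n)\le b_\ell^n\le CP^{L-1}A\,h'(\beta_1^n),\qquad b_\ell^n\le2b_1^n. \tag{B.2}$$
By (H2), $|V_\ell^*\tilde b_\ell^n|\le CP\sup_{\Omega_0}|b_\ell^n|+CN^{-3}$. Downward induction in (3.1), starting from (H1), gives
$$|b_\ell^n|\le CP^{L-\ell}A\,h'(\beta_1^n).$$

The lower bound in (B.2) holds for $\ell=L$ by (H1). Suppose that $b_\ell^n\ge0$ on $\Omega_0$. Then $\tilde b_\ell^n\ge0$ there, because $h_2'\ge0$. The lower bound in (H2) gives $V_\ell^*\tilde b_\ell^n\ge-CP^{-3}A$, and so
$$b_{\ell-1}^n\ge b_\ell^n-CP^{-1}b_L^n .$$
By induction, $b_\ell^n\ge b_L^n/2$ for every $\ell$. Summing the same inequality gives $b_1^n\ge b_\ell^n-CP^{-1}b_L^n\ge b_\ell^n/2$. This proves (B.2).

**Step 2: the outputs and residuals.** In both tasks, $r_N=1$ whenever $f_N\ge0$. We have $f_N(0)>0$. By (B.2) and (H4), each $U_n$ is nondecreasing. Thus (B.1) and (H3) give, for all $\ell$ and all $n\le N$,
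$$\beta_\ell^n\ge\tfrac58U-\log P-C,\qquad h(\beta_\ell^n)\ge\frac1{CP},\qquad \frac A{CP^3}\le f_n\le CA. \tag{B.3}$$
In particular, $f_N>0$ on $[0,\tau]$. So $r_N=1$, $\dot A=\rho-1/N$, and $W$ is nondecreasing.

We also need the following estimates, which are verified in Step 6:
$$A\le N^3,\qquad \min_{n<N}\rho_n\ge\frac{\rho}{CP^6N},\qquad N\rho\ge\begin{cases}N^{1/2}/C&\text{if }A\le N^{1/4},\\[2pt] 1/(CP^6)&\text{always.}\end{cases} \tag{B.4}$$
They make (H4) strict.

**Step 3: the last sample hardly moves any path.** Let $t_1$ be the first time at which $A=N^{1/4}$, or $\tau$ if there is none. By (B.4), $\dot A>0$ whenever $A\le N^{1/4}$. Hence $A\ge1$ throughout, and $A\ge N^{1/4}$ on $(t_1,\tau]$.

For $N\ge7$, (B.1) implies
$$\frac1{N-1}\sum_{n<N}|\beta_1^n|\le\log P+1+\tfrac{11}{16}U .$$
Jensen's inequality, (B.2) and (B.4) now give
$$\dot U=\sum_{n<N}\rho_nb_1^n\ge\frac{A\rho}{CP^9}\,e^{-11U/16}. \tag{B.5}$$
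Since $\rho\ge\dot A$, integration yields
$$e^{11U/16}\ge\frac{A^2}{CP^9}. \tag{B.6}$$

On the other hand, (B.1), (B.2) and (B.5) give
$$\dot W=\frac{b_1^N}N\le\frac{CP^LA}N\,e^{-3U/4}\le\frac{CP^{L+9}}{N\rho}\,e^{-U/16}\,\dot U. \tag{B.7}$$
If $t_1<\tau$, then (B.6) gives $e^{11U(t_1)/16}\ge N^{1/2}/(CP^9)\ge N^{11/25}$. That is, $e^{-U(t_1)/16}\le N^{-1/25}$.

Integrate (B.7) separately before and after $t_1$, using the two cases of (B.4). Since $N^{1/25}=P^{2L+18}$, we obtain
$$W\le CP^{L+9}\big(N^{-1/2}+P^6N^{-1/25}\big)\le CP^{-L-3}. \tag{B.8}$$
This makes (H3) strict.

**Step 4: the middle weights.** By (B.2)–(B.4) and $\rho\le1$,
$$\dot U\le CP^LA\,e^{-5U/8}\le N^4e^{-5U/8}.$$
Hence $U\le\frac85\log(1+N^4T)\le C\sqrt P$.

In (3.2), we have $0<h<1$ and $0\le\tilde b_\ell^n\le Cb_1^n$. Therefore
$$-CP^{-L-3}\le-CW(\omega)\le v_\ell(\omega,\omega')\le CU(\omega)\le C\sqrt P .$$
This makes (H2) strict.

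**Step 5: the output weights.** We have
$$\dot a-\dot A=-\sum_{n<N}\rho_n\big(1-h(\beta_L^n)\big)+\frac1N\big(1-h(\beta_L^N)\big).$$
By (B.2) and (B.3), $0\le1-h(\beta_L^n)=h'(\beta_L^n)/h(\beta_L^n)\le CP^3b_1^n$. Thus
$$A-CP^3U\le a\le A+CP^3W.$$
By (B.8), the upper bound is at most $2A$. After $t_1$, the lower bound is at least $A-CP^4\ge A/2$.

Before $t_1$, (B.3) and (B.4) give
$$\dot a\ge\frac\rho{CP}-\frac1N\ge\frac{\rho}{2CP}\ge\frac{\dot A}{2CP}.$$
So $a\ge A/(2CP)$ there. This makes (H1) strict.

**Step 6: verification of (B.4).**

*Classification.* Here $N\rho_n=\min\{1,1/(4f_n^2)\}$. By (B.3),
$$\frac1{CA^2}\le N\rho_n\le\frac{CP^6}{A^2}.$$
It follows that $\dot A\le CP^6/A^2-1/N$, and so $A^2\le CP^6N$. These bounds imply (B.4).

*Regression.* Here $N\rho_n=\chi(f_n)$, where $\chi(z)$ is $N^2-z$ clipped to $[-1,1]$. By (H4), $f_n\le N^2$ for $n<N$. So (B.3) gives $A\le CP^3N^2\le N^3$. Whenever $A\le N^{1/4}$, (B.3) gives $\rho_n=1/N$ for all $n<N$, which proves the first case in (B.4).

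Let $t_2$ be the first time at which $\max_{n<N}f_n=N^2-1$, or $\tau$ if there is none. On $[0,t_2]$, all $\rho_n$ equal $1/N$, so (B.4) holds. The derivation of (B.6) is therefore valid on this interval.

Suppose that $t_2<\tau$. Then $A(t_2)\ge N^2/C$. Since $U$ is nondecreasing, $e^{11U/16}\ge N^4/(CP^9)$ on $[t_2,\tau]$. By (B.3), on that interval,
$$1-h(\beta_L^n)\le CPe^{-5U/8}\le CP^{10}N^{-40/11}\le N^{-7/2}\qquad(n\le N).$$
Put $\bar a=\int_{\Omega_0}a\,dp$. Then $|f_n-\bar a|\le CAN^{-7/2}+CN^{-3}\le N^{-5/4}$, and hence
$$|N\rho_n-\chi(\bar a)|\le N^{-5/4}\qquad(n<N).$$

At time $t_2$, we have $\chi(\bar a)\ge1/2$. If $\chi(\bar a)=1/(2N)$ at a later time, then on $\Omega_0$,
$$\dot a\le\rho-\frac{1-N^{-7/2}}N<0,$$
so $\bar a$ is strictly decreasing at that time. Since $\chi$ is nonincreasing, $\chi(\bar a)\ge1/(2N)$ throughout $[t_2,\tau]$. Every $N\rho_n$ then lies between $\chi(\bar a)/2$ and $2\chi(\bar a)$. This proves (B.4) on $[t_2,\tau]$, and completes the proof. ∎

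### B.3 Proof of Proposition 4

On $[0,t_0]$, the bounds of Lemma 1 are $N^{o(1)}$. The DWD loss always gives $\rho_n>0$ and $0<r_N\le1$. Hence $a\ge1-t/N\ge1/2$ on every path.

As long as $v_\ell\ge-N^{-1/2}$ everywhere and for all $\ell$, downward induction in (3.1) gives $V_\ell^*\tilde b_\ell^n\ge-N^{-1/2+o(1)}$ and
$$b_\ell^n\ge a\,h'(\beta_1^n)/C. \tag{B.9}$$
Then only the last sample can decrease $v_\ell$, so $v_\ell\ge-N^{-1+o(1)}$. By continuity, (B.9) holds on all of $[0,t_0]$. In particular, $U_n\ge0$ and $0\le W\le N^{-1+o(1)}\le1$.

The problem is invariant under permutations of the first $N-1$ samples. By uniqueness, $\rho_n=\rho/(N-1)$. Put $\bar A=1+\int_0^t\rho\,ds$. Since $a\le\bar A$, we have $f_n\le\bar A$, and so $\rho\ge1/(8\bar A^2)$. Therefore $\bar A(t)^3\ge3t/8$.

Let $\zeta=\frac1{N-1}\sum_{n<N}|\beta_1^n(0)|$. By (B.1), $h(\beta_L^n)\ge e^{-|\beta_1^n(0)|}/C$. Jensen's inequality gives $\dot a\ge\rho e^{-\zeta}/C-1/N$, and hence $a\ge e^{-\zeta}\bar A/C$.

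Using (B.9) and Jensen's inequality as in (B.5), we get
$$\dot U\ge e^{-2\zeta}\bar A\rho\,e^{-11U/16}/C .$$
Integration gives
$$\tfrac{11}{16}U(t_0)\ge\tfrac23\log t_0-2\zeta-C.$$
By (B.1), for every $\ell$ and $n$,
$$\beta_\ell^n(t_0)\ge\tfrac{20}{33}\log t_0-2\zeta-|\beta_1^n(0)|-C .$$
Both $\zeta$ and $|\beta_1^n(0)|$ have mean at most $\sigma=o(\log t_0)$. Markov's inequality completes the proof. ∎
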